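# Excitatory Recurrent Networks with a Unique Stable State Can Be Exponentially Smaller than Excitatory Feedforward Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The C-IL²P system translates a logic program into a recurrent network of semi-linear neurons with one hidden layer. The weights are non-negative if the program is definite, and the outcome is independent of the initial interpretation if the program is acceptable. We ask whether a network with both properties can always be replaced by a definite program, or by a feedforward network with non-negative weights, of comparable size. The answer is no. For every large $k$, we give an explicit monotone Boolean function computed by a network in the C-IL²P architecture with $O(k^{11})$ connections, all non-negative, that converges to a unique stable state from every initial activation. Any feedforward network for this function with non-negative weights and nondecreasing activation functions needs at least $2^{k-1}$ connections. Any definite program for it has size $\Omega(2^{k/2})$. The function is the winner of a mean-payoff game, and we determine its monotone real circuit size up to a factor polynomial in $k$. The recurrent network uses exact real arithmetic and weights of magnitude $2^{O(k)}$, and it necessarily takes exponentially many steps to settle on some inputs.

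**Keywords:** neural-symbolic integration, recurrent neural networks, rule extraction, monotone circuits, mean-payoff games

## 1. Introduction

Neural-symbolic integration relies on being able to move in both directions between rules and networks. Rules are inserted in a network, the weights are changed by learning, and rules are extracted to explain the result. The last step is useful only if the explanation is not much larger than the network.

In [1], Towell and Shavlik insert acyclic rules in a feedforward network whose depth follows the chains of rules. In [2], Hölldobler and Kalinke use one hidden layer of threshold neurons and feed the output back to the input. The C-IL²P system of d'Avila Garcez and Zaverucha [3] keeps this recurrent architecture, but uses bipolar semi-linear neurons so that it can be trained. Their networks have only non-negative weights when the program is definite. By Corollary 8 of [3], they reach the same truth values from every initial interpretation when the program is acceptable.

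Consider any network in this architecture that has non-negative weights and a unique stable state, reached from every initial activation. It uses neither inhibition nor memory, and its output is a monotone function of its input. Is there a small definite program for this function? Failing that, is there a small feedforward network with non-negative weights?

With threshold neurons the second question has a positive answer. Started with all neurons off, such a network switches each neuron on at most once, so it can be unrolled at quadratic cost. Rivest [4] showed that feedback saves a factor approaching $3/2$ in some monotone Boolean circuits, and Riedel and Bruck [5] obtained a factor of two for cyclic Boolean circuits. Heath [6] simulated parallel random access machines by small cyclic circuits, and Cavalar and Oliveira [7] related cyclic circuits to the fusion method. These works concern Boolean gates, for which unrolling limits the saving to a polynomial.

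We show that with semi-linear neurons both answers are negative, and the saving is exponential: $s$ connections with feedback against $2^{\Omega(s^{1/11})}$ without it. We know of no earlier superpolynomial separation of this kind for a Boolean function.

The lower bound holds for the monotone real circuits of Pudlák [8] and of Haken and Cook [9]. Their gates are arbitrary nondecreasing functions of two real numbers. Mikulincer and Reichman [10] used monotone circuit complexity to separate networks with positive weights from unrestricted networks. In our separation both sides have positive weights.

The hard function is the winner of a mean-payoff game [11]. For these games, Colcombet, Fijalkow, Gawrychowski and Ohlmann [12] proved exponential lower bounds for value iteration algorithms based on universal graphs. Our bound applies to every monotone real circuit. Its proof builds on Razborov's method of approximations [13], on Rossman's use of Janson's inequality for sunflowers [14], and on the lifting arguments of [15, 16]. The new difficulty is that each vertex of the game carries one of exponentially many potentials, too many for a union bound over the configurations that the proof may meet.

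In Section 2, we define the game and translate it into a network. In Section 3, we prove that this network has a unique stable state and decides the game. In Section 4, we prove the lower bounds. In Section 5, we conclude and discuss what remains open.

## 2. From Games to Neural Networks

The activation function of [3] is $h(x)=2/(1+e^{-\beta x})-1=\tanh(\beta x/2)$. After rescaling the weights, we may take $h=\tanh$. As in [3], a number $A_{\min}\in(0,1)$ is fixed. Activations above $A_{\min}$ mean *true*, and activations below $-A_{\min}$ mean *false*. Input atoms are clamped at $1$ (true) or $-1$ (false).

**Definition 1.** A network is *excitatory* if all its weights are non-negative and all its activation functions are nondecreasing. Thresholds are arbitrary. Its *size* is the number of nonzero connections.

A feedforward network *computes* a Boolean function $f$ if its output on every true input of $f$ is larger than its output on every false input.

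A recurrent network of $h$-neurons *settles on* $f$ if, for each input $x$, it has exactly one stable state, it converges to this state from every initial activation in $[-1,1]$, and its output in this state has truth value $f(x)$.

A network has the *C-IL²P architecture* if it has a linear input layer, one hidden layer and one output layer of $h$-neurons, and recurrent connections of weight $1$ from output neurons to their own input neurons.

**Example 2.** Consider a neuron that excites itself with weight one and receives a signal $\xi$. Its stable states solve $p=\tanh(p+\xi)$, that is,

$$\psi(p)=\xi,\qquad\text{where }\psi(p)=\operatorname{artanh}p-p .$$

Since $\psi$ is an increasing bijection from $(-1,1)$ to $\mathbb R$, there is exactly one. The power series of $\psi$ gives

$$\frac{p^3}{3}\le\psi(p)\le\frac{p^3}{3(1-p^2)}\qquad(0<p<1).\tag{1}$$

So the neuron extracts cube roots of small signals. This is the familiar critical law of mean-field theory. A chain of such neurons will give us a logarithm.

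*Notation:* Given a large integer $k$, let

$$n=7k,\qquad m=2^{15}k^4,\qquad N=2^{k+1}.$$

Let $V$ be a set of $\nu=nm$ vertices, divided into *groups* $V_1,\dots,V_n$ of size $m$. The input atoms are:

- $\mathit{start}_v$ for each $v\in V_1$;
- $\mathit{arc}_{uv}$ for each $u,v\in V$;
- the $k+2$ binary digits of a number $c_{uv}\in\{0,\dots,2N-1\}$, for each $u,v\in V$.

The *payoff* of the arc $(u,v)$ is $\omega_{uv}=c_{uv}-N$. In formulas we read atoms as $0$ or $1$. This is an increasing affine function of their bipolar values.

**Definition 3.** Two players, Max and Min, move a token. Max first places it on a vertex $v\in V_1$ with $\mathit{start}_v$ true. In each round, with the token on $u$, Min names a group. Max then moves the token to a vertex $v$ of that group with $\mathit{arc}_{uv}$ true, and receives $\omega_{uv}$. Max loses if he cannot place or move the token. He wins an infinite play if the lower limit of his average payoff is non-negative. The function $f_k$ is true if and only if Max has a winning strategy.

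The function $f_k$ is monotone and has $O(k^{11})$ input atoms.

We first replace the game by a system of equations, using the standard passage to discounted payoffs [17]. Let

$$\rho=2\nu N,\quad H=2\nu\rho,\quad\lambda=\frac{H}{H+1},\quad C=4\rho H,\quad B=(C+\rho)(H+1),$$

$$r_{uv}=2\nu\,\omega_{uv}+1-C(1-\mathit{arc}_{uv}).$$

For $y\in\mathbb R^V$, define

$$G_u(y)=\lambda\min_{1\le j\le n}\ \max_{v\in V_j}\,(y_v+r_{uv}),\qquad O(y)=\max_{v\in V_1}\bigl(y_v-C(1-\mathit{start}_v)\bigr).$$

The map $G$ is a $\lambda$-contraction in the maximum norm, so it has a unique fixed point $y^*$. Since $-(C+\rho)\le r_{uv}\le\rho$, we have $-(C+\rho)H\le y^*_u\le\rho H$. Thus, at $y^*$, all arguments of the maxima and minima above lie in $[-B,B]$.

**Lemma 4.** *If $f_k$ is true then $O(y^*)\ge H/2$. Otherwise $O(y^*)\le-H/2$.*

**Proof:** By the theorem of Ehrenfeucht and Mycielski [11], one of the players has a winning strategy that depends only on the current position. (A position where Max is stuck is treated as a loop of negative payoff.) Fix such a strategy. Let $X$ be the set of vertices that can be visited when it is followed, and call an arc *playable* if it can be traversed. The opponent can repeat any playable cycle forever. Hence every playable cycle has total payoff at least $0$ if Max wins, and at most $-1$ if Min wins.

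Suppose Max wins. For $u\in X$, let $\phi(u)$ be the least sum of $r-1$ along a playable path from $u$, the empty path included. No cycle has a negative sum, so $-\nu\rho\le\phi\le0$. On playable arcs, $\phi(u)\le r_{uv}-1+\phi(v)$.

Choose $u\in X$ minimizing $y^*_u-\phi(u)$. Every playable arc $(u,v)$ then satisfies $y^*_v+r_{uv}\ge y^*_u+1$, and there is such an arc into each group. Therefore $y^*_u\ge\lambda(y^*_u+1)$, that is, $y^*_u\ge H$. It follows that $y^*\ge H-\nu\rho=H/2$ throughout $X$, which contains Max's starting vertex.

Suppose Min wins. Let $\phi(u)$ be the greatest sum of $r+1$ along a playable path from $u$. A simple playable cycle has sum at most $-2\nu+2\nu=0$, so $0\le\phi\le\nu\rho$.

If $X$ is nonempty, choose $u\in X$ maximizing $y^*_u-\phi(u)$, and let $v$ range over the group that Min names at $u$. If $\mathit{arc}_{uv}$ is true, the arc is playable and $y^*_v+r_{uv}\le y^*_u-1$. Otherwise $y^*_v+r_{uv}\le\rho H+\rho-C\le-H-1$. Hence

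$$y^*_u\le\lambda\max(y^*_u-1,\,-H-1),$$

which gives $y^*_u\le-H$. So $y^*\le-H/2$ throughout $X$. Every $v$ with $\mathit{start}_v$ true is in $X$, and the other vertices of $V_1$ contribute at most $\rho H-C\le-H/2$ to $O(y^*)$. □

Next we build maxima and minima from excitatory $h$-neurons. Given $q$ real arguments $\xi_1,\dots,\xi_q$ and an accuracy $\varepsilon\in(0,1)$, let $K=\lceil 3\ln(2q)/\varepsilon\rceil$. Let $L$ be the least integer with $3^L\ge15B^2K/\varepsilon$, and let $\zeta=3^{-L}$. The *max module* has $q$ neurons $\tanh(K(\xi_i-B)/2)$, followed by $L$ neurons $p_1,\dots,p_L$ of the kind in Example 2:

$$t_0=\frac1q\sum_{i=1}^q\frac{1+\tanh(K(\xi_i-B)/2)}2,\qquad p_l=\tanh\Bigl(p_l+\frac{\zeta^3t_{l-1}}3\Bigr),\qquad t_l=\frac{p_l}\zeta .$$

Its *readout* is $B+3^L(t_L-1)/K$. The $t_l$ and the readout are not neurons. They are affine expressions with positive coefficients, to be absorbed in the weights and thresholds of the neurons that use them.

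**Lemma 5.** *For every $\xi\in\mathbb R^q$ the module has exactly one stable state. Its readout $M(\xi)$ in this state is $1$-Lipschitz in the maximum norm, and $|M(\xi)-\max_i\xi_i|\le\varepsilon$ for all $\xi\in[-B,B]^q$.*

**Proof:** Uniqueness follows from Example 2, one neuron at a time. We have $0<t_0<1$. By (1) and induction on $l$, we get $0<t_l<1$ and

$$t_l^3\le t_{l-1}\le t_l^3/(1-\zeta^2).\tag{2}$$

Since $\psi'(p)=p^2/(1-p^2)$, inequality (1) also gives

$$0<\frac{d\ln t_l}{d\ln t_{l-1}}=\frac{\psi(p_l)}{p_l\,\psi'(p_l)}\le\frac13 .$$

The number $t_0$ is the average of the logistic function at the points $K(\xi_i-B)$. The derivative of the logistic function is at most the function itself, so $\sum_i\partial_i\ln t_0\le K$. The partial derivatives of $M$ are therefore non-negative, and their sum is at most $(3^L/K)\,t_L\,3^{-L}K\le1$. This proves the Lipschitz bound.

Now let $\xi\in[-B,B]^q$ and $\xi^*=\max_i\xi_i$. For $z\le0$ the logistic function lies between $e^z/2$ and $e^z$. Hence $-\ln t_0=K(B-\xi^*)+\theta_1$ with $0\le\theta_1\le\ln2q$. Put $Z=-\ln t_L$. By (2), $Z=-3^{-L}\ln t_0+\theta_2$ with $0\le\theta_2\le\zeta^2$. Thus

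$$3^LZ/K=B-\xi^*+\theta,\qquad0\le\theta\le2\varepsilon/3 .$$

In particular $0\le Z\le3BK3^{-L}$. Since $|t_L-1+Z|\le Z^2/2$, replacing $t_L-1$ by $-Z$ changes the readout by at most $\tfrac92B^2K3^{-L}\le\varepsilon/3$. The accuracy bound follows. □

Because $\tanh$ is odd, negating all thresholds and the constant term of the readout gives a *min module*. It has the same weights, and its readout is $-M(-\xi)$.

The translation of the game uses $\varepsilon=1/(4(H+1))$ and proceeds as follows.

1. For each $u\in V$ and each group $V_j$, add a max module with arguments $y_v+r_{uv}$, for $v\in V_j$.
2. For each $u\in V$, add a min module whose arguments are the $n$ readouts from step 1. The expression $y_u$ used in step 1 stands for $\lambda$ times the readout of this module.
3. Add a max module with arguments $y_v-C(1-\mathit{start}_v)$, for $v\in V_1$. Connect its readout, with weight $\operatorname{artanh}A_{\min}$, to an output neuron. Call the resulting network $\mathcal N$.
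4. Place one copy of each neuron of $\mathcal N$ in a hidden layer and another in an output layer. Hidden copies read the input layer. Output copies read the hidden copies, and are fed back to the input layer with weight $1$. For each input atom $x_i$, add a hidden neuron $\tanh x_i$, from which the output layer recovers $x_i=\tanh x_i/\tanh1$. Call this network $\mathcal N_r$.

## 3. Convergence to the Stable State

**Theorem 6.** *The network $\mathcal N_r$ is excitatory, has the C-IL²P architecture, and settles on $f_k$. It has size $O(k^{11})$, and its weights and thresholds have magnitude $2^{O(k)}$.*

**Proof:** Every argument of a module is an affine expression in input atoms and neurons, with non-negative coefficients. So all weights are non-negative. The numbers $B$, $K$ and $3^L$ are $2^{O(k)}$, which bounds the weights and gives $L=O(k)$. Each of the $\nu^2$ arguments in step 1 uses $O(k)$ connections. There are $O(\nu n)$ modules, each with $O(k)$ connections in its chain. The size is therefore $O(\nu^2k)=O(k^{11})$.

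Fix an input. Let $\hat G$ and $\hat O$ be obtained from $G$ and $O$ by replacing each maximum and minimum with the stable readout of its module. By Lemma 5, $\hat G$ is a $\lambda$-contraction on $\mathbb R^V$, so it has a unique fixed point $\hat y$. In any stable state of $\mathcal N$, the expressions $y_u$ form a fixed point of $\hat G$, and they determine all the activations. Thus $\mathcal N$ has at most one stable state.

Let $\Phi$ be the map that updates all neurons of $\mathcal N$ simultaneously. It is continuous and order preserving. Its iterates from $(-1,\dots,-1)$ increase to a stable state, and its iterates from $(1,\dots,1)$ decrease to a stable state. These two states coincide, and every other orbit lies between the two orbits. Hence every orbit converges to the unique stable state. One pass through $\mathcal N_r$ computes $\Phi^2$, so the same holds for $\mathcal N_r$.

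Finally, Lemma 5 gives $\|\hat G(y^*)-y^*\|_\infty\le2\varepsilon$. Therefore

$$\|\hat y-y^*\|_\infty\le\frac{2\varepsilon}{1-\lambda}=\frac12,\qquad|\hat O(\hat y)-O(y^*)|\le\frac12+\varepsilon<1 .$$

By Lemma 4, $\hat O(\hat y)>1$ if $f_k$ is true, and $\hat O(\hat y)<-1$ otherwise. The output neuron is accordingly above $A_{\min}$ or below $-A_{\min}$. □

*Remark 1.* The translation of [3] keeps every activation outside the interval $(-A_{\min},A_{\min})$. In $\mathcal N_r$, the stable activations of the neurons $p_l$ are smaller than $3^{-L}$ in absolute value. The computation takes place inside the interval to which no truth value is assigned.

## 4. The Size of Feedforward Networks and Definite Programs

A *monotone real circuit* is a sequence of nodes. Each node is an input atom, or a nondecreasing real function of at most two earlier nodes. The last node is the output, and the circuit computes a function in the sense of Definition 1.

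**Theorem 7.** *For all sufficiently large $k$, every monotone real circuit that computes $f_k$ has more than $2^k$ nodes. Some such circuit has $2^kk^{O(1)}$ nodes.*

For the upper bound, apply $G$ to the zero vector $O(H\log B)$ times. This approximates $y^*$ within $1$. Then apply $O$ and Lemma 4, and note that $H=2^kk^{O(1)}$.

For the lower bound, suppose that a circuit with $S\le2^k$ nodes computes $f_k$. We will compare its values on a random true input with its values on false inputs that agree with that input locally.

*Positive examples.* For each group $i$, independently choose a uniform vertex $u_i\in V_i$ and a uniform potential $a_i\in\{1,\dots,2^k\}$. The input $x^+$ makes $\mathit{start}_{u_1}$ true, and for all $i,j$ it makes $\mathit{arc}_{u_iu_j}$ true and sets

$$c_{u_iu_j}=N+a_j-a_i .$$

All other atoms are false. By staying on the vertices $u_i$, Max keeps his total payoff bounded. So $f_k(x^+)$ is true.

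*Negative examples.* Give each vertex $u$ an independent *colour* $\chi_u$. With probability $1/2$ it is a special colour $\top$. Otherwise it is a uniform pair $(b,j)$, with a potential $b\in\{1,\dots,N\}$ and a pointer $j\in\{1,\dots,n\}$. The input $x^-(\chi)$ makes $\mathit{start}_v$ true if and only if $\chi_v\ne\top$. For $u\in V$ and $v\in V_j$, there are three cases.

- If $\chi_u=\top$, or the pointer of $u$ is not $j$, then $\mathit{arc}_{uv}$ and all digits of $c_{uv}$ are true.
- If $\chi_u=(b,j)$ and $\chi_v=\top$, they are all false.
- If $\chi_u=(b,j)$ and $v$ has potential $b'$, then $\mathit{arc}_{uv}$ is true and $c_{uv}=N+b'-b-1$.

If Min always names the pointer of the current vertex, the token never visits a vertex coloured $\top$. Either Max gets stuck, or his total payoff after $t$ rounds is at most $N-t$. So $f_k(x^-(\chi))$ is false for every $\chi$.

**Definition 8.** A *test* is an event "$\chi_u=c$", for a vertex $u$ and a colour $c$. A *pattern* is a set of at most $3k$ tests on distinct vertices. It *holds* if all its tests hold.

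Let $D=e^{3k^2}$ and $\eta=D^{-3}$. For large $k$ there are at most $D$ patterns, and each holds with probability at least $1/D$.

**Lemma 9.** *For every real function $F$ of $\chi$ there is a function $\tilde F\ge F$ with $\Pr[\tilde F\ne F]\le D\eta$ and the following property. For every pattern $\gamma$, with probability at least $\eta$ the pattern holds and $\tilde F$ equals its minimum over the colourings where $\gamma$ holds.*

**Proof:** Let $\theta_1>\dots>\theta_q$ be the values of $F$, and let $Y_1$ be the set of all colourings. For $i<q$, obtain $Y_{i+1}$ from $Y_i\cap\{F\le\theta_{i+1}\}$ by repeating the following step. If some pattern holds on a nonempty part of the current set, and this part has probability less than $\eta$, delete that part. Put $Y_{q+1}=\emptyset$, and set $\tilde F=\theta_i$ on $Y_i\setminus Y_{i+1}$.

Then $\tilde F\ge F$, with equality on every colouring that was never deleted. Each pattern causes at most one deletion in the whole process, so the deleted colourings have probability at most $D\eta$.

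Given $\gamma$, take the last $Y_i$ in which $\gamma$ holds somewhere. The part of $Y_i$ where $\gamma$ holds has probability at least $\eta$. On it $\tilde F=\theta_i$, which is the minimum in question. □

We define a function $\tilde g$ of $\chi$ for each node $g$, in order. For an input atom, apply Lemma 9 to its value on $x^-(\chi)$. For a node $g=F(g_1,g_2)$, apply Lemma 9 to $F(\tilde g_1,\tilde g_2)$. Nodes with fewer arguments are treated in the same way throughout. Let

$$\mathrm{val}_g(\gamma)=\min\{\tilde g(\chi):\gamma\text{ holds for }\chi\}.$$

Adding tests to $\gamma$ cannot decrease this number. Since $F$ is nondecreasing,

$$\mathrm{val}_g(\gamma)\ge F\bigl(\mathrm{val}_{g_1}(\gamma),\mathrm{val}_{g_2}(\gamma)\bigr).\tag{3}$$

Outside an event of probability at most $SD\eta<1/D$, every $\tilde g$ equals the true value of $g$ on $x^-(\chi)$. Each pattern holds somewhere outside this event. Hence the output node $o$ satisfies

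$$\mathrm{val}_o(\gamma)<o(x^+)\quad\text{for every pattern }\gamma\text{ and every }x^+.\tag{4}$$

**Definition 10.** Fix a node $g$ and a pattern $\kappa$. A *blocker* of $\kappa$ is an inclusion-minimal set $\delta$ of further tests such that $\kappa\cup\delta$ is a pattern and $\mathrm{val}_g(\kappa\cup\delta)>\mathrm{val}_g(\kappa)$.

The next lemma is a weighted form of the sunflower argument of [14]. We use Janson's inequality [18, Theorem 2.14] in the following form. Take a family of sets of independent events. Let $\mu$ be the expected number of sets whose events all occur. Let $\bar\Delta$ be the sum, over ordered pairs of intersecting sets (equal pairs included), of the probability that all events of both sets occur. Then the probability that no set occurs in full is at most $\exp(-\mu^2/2\bar\Delta)$.

**Lemma 11.** *Let $\Lambda=108k^3$. For every $g$, $\kappa$ and $j\ge1$, the sum of $\Pr[\delta\text{ holds}]$ over the blockers $\delta$ of $\kappa$ with $j$ tests is at most $\Lambda^j$.*

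**Proof:** For a set $\sigma$ of tests, let $\mu_j(\sigma)$ be the sum of $\Pr[\delta\setminus\sigma\text{ holds}]$ over the blockers $\delta\supseteq\sigma$ with $|\delta\setminus\sigma|=j$. We prove $\mu_j(\sigma)\le\Lambda^j$ for all $\sigma$, by induction on $j$. The lemma is the case $\sigma=\emptyset$.

The case $j=0$ is clear. Let $1\le j\le3k$ and suppose $\mu=\mu_j(\sigma)>0$. Call the sets $\delta\setminus\sigma$ in this sum *petals*.

Blockers are minimal, so $\mathrm{val}_g(\kappa\cup\sigma)=\mathrm{val}_g(\kappa)$. By Lemma 9, with probability at least $\eta$ the pattern $\kappa\cup\sigma$ holds and $\tilde g$ takes this value. No petal can hold in that event, since a petal would force a larger value. Thus

$$\Pr[\text{no petal holds}]\ge\eta.\tag{5}$$

Tests on the same vertex are mutually exclusive. Replace them by independent events of the same probabilities, one vertex at a time. This preserves (5), for the following reason. Each petal has at most one test on the vertex in question. So, given everything else, either some petal holds anyway, or some petal holds exactly when one of a certain set of tests on this vertex holds. A union of independent events is no more likely than a union of exclusive events with the same probabilities. (A similar comparison is used in [16].)

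Now Janson's inequality applies. Group the pairs of petals by their intersection and use the induction hypothesis. Since $\Lambda\ge2j$,

$$\bar\Delta\le\mu\sum_{i=1}^j\binom ji\Lambda^{j-i}\le\mu j(\Lambda+1)^{j-1}\le2j\mu\Lambda^{j-1}.$$

Together with (5), this gives $\mu\le4j\Lambda^{j-1}\ln(1/\eta)\le4\cdot3k\cdot9k^2\,\Lambda^{j-1}=\Lambda^j$. □

We now describe the patterns in which a negative example imitates $x^+$.

**Definition 12.** Let $R$ be a set of at most $3k$ groups, and let $0\le\tau\le2^k$. An *imitation on $R$ of level $\tau$* is a pattern with one test on $u_i$ for each $i\in R$. The test asks either for $\top$, or for a colour $(a_i+d_i,\pi_i)$ with $0\le d_i\le\tau$. In the second case $i$ is *active*. We require that:

1. the pointers $\pi_i$ of the active groups are distinct and different from $1$;
2. group $1$ is active if it belongs to $R$;
3. if $i$ is active and $\pi_i\in R$, then $\pi_i$ is active and $d_{\pi_i}=d_i+1$.

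The restriction of an imitation to a subset of $R$ is again an imitation.

Let $\kappa$ be an imitation on $R$ of level $\tau<2^k$, and let $i\notin R$. We call the following tests on $u_i$ *admissible* for $\kappa$:

- if $i=1$, the tests for a colour with potential $a_1$ and any pointer;
- if $i=\pi_{i'}$ for an active $i'$, the tests for a colour with potential $a_i+d_{i'}+1$ and any pointer;
- otherwise, the test for $\top$.

By condition 1, these cases are exclusive and $i'$ is unique.

**Lemma 13.** *Let $\kappa$ be an imitation on $R$ of level $\tau<2^k$, and let $R'\supseteq R$ with $|R'|\le3k$. Then $\kappa$ extends by admissible tests to an imitation on $R'$ of level $\tau+1$. Moreover, every set of at most $3k$ groups carries an imitation of level $0$.*

**Proof:** Add an admissible test for each group in $R'\setminus R$. Choose the new pointers outside $R'\cup\{1\}$, distinct from each other and from the old pointers. This is possible because $n=7k$. Conditions 1–3 then hold. When $R$ is empty, only group $1$ can become active, and it does so with $d_1=0$. □

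Give the $t$-th node $g$ of the circuit the level $\tau_g=S-t$. For $|R|\le k$, let $\kappa_{g,R}$ be an imitation on $R$ of level $\tau_g$ that minimizes $\mathrm{val}_g$, with ties broken by a fixed order on patterns. It depends only on the pairs $(u_i,a_i)$ with $i\in R$. This is what lets us avoid a union bound over all possible values of the $d_i$.

Call a blocker of $\kappa_{g,R}$ a *threat* to $R$ if all its tests are admissible for $\kappa_{g,R}$.

**Lemma 14.** *For each node $g$, with probability greater than $1-4^{-k}$ over $x^+$, some set $R$ of at most $k$ groups has no threat.*

**Proof:** Fix $R$ with $|R|\le k$, and condition on the pairs $(u_i,a_i)$ for $i\in R$. This fixes $\kappa_{g,R}$ and its blockers.

A given test for $\top$ is admissible with probability at most $1/m$, and it holds for $\chi$ with probability $1/2$. Any other given test is admissible only if both $u_i$ and $a_i$ take prescribed values. This has probability at most $2/(mN)$, while the test holds for $\chi$ with probability $1/(2nN)$. In both cases the first probability is at most $4n/m$ times the second.

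Tests in different groups are admissible independently, and tests on two different vertices of one group are never both admissible. By Lemma 11, the conditional expected number of threats with $j$ tests is at most

$$(4n\Lambda/m)^j\le8^{-j}.\tag{6}$$

Call $\emptyset=R_0\subset R_1\subset\dots\subset R_q$ a *chain* if $|R_{q-1}|\le k$ and each $R_t\setminus R_{t-1}$ is the set of groups tested by a threat to $R_{t-1}$. Whether a given sequence of sets is a chain depends only on the pairs $(u_i,a_i)$ with $i\in R_q$. So (6) can be applied one step at a time. The expected number of chains with successive increments of sizes $j_1,\dots,j_q$ is at most $8^{-(j_1+\dots+j_q)}$.

If every set of at most $k$ groups has a threat, there is a chain with $|R_q|>k$. An integer $J$ can be written as an ordered sum of positive integers in $2^{J-1}$ ways. The probability of such a chain is therefore at most

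$$\sum_{J>k}2^{J-1}8^{-J}<4^{-k}.\qquad\square$$

**Proof of the lower bound in Theorem 7:** Since $S\le2^k$, we can fix one $x^+$ for which the conclusion of Lemma 14 holds at every node. We prove the following statement by induction along the circuit.

> For each node $g$ there is a set $R_g$ of at most $k$ groups such that every imitation $\kappa$ on $R_g$ of level $\tau_g$ satisfies $\mathrm{val}_g(\kappa)\ge g(x^+)$.

Let $g$ be an input atom. If it is false in $x^+$, take $R_g=\emptyset$. If it is true in $x^+$, it suffices to find $R_g$ such that every imitation on $R_g$ forces the atom to be true in $x^-(\chi)$.

For $\mathit{start}_{u_1}$, take $R_g=\{1\}$ and use condition 2. For $\mathit{arc}_{u_iu_j}$ or a digit of $c_{u_iu_j}$, take $R_g=\{i,j\}$. If $i$ is not active, or $\pi_i\ne j$, all these atoms are true in $x^-(\chi)$. Otherwise $j$ is active with $d_j=d_i+1$. The arc is then present in $x^-(\chi)$, and its number is

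$$N+(a_j+d_j)-(a_i+d_i)-1=N+a_j-a_i,$$

exactly as in $x^+$.

Now let $g=F(g_1,g_2)$. Take for $R_g$ a set without threats, and write $\kappa=\kappa_{g,R_g}$. By Lemma 13, extend $\kappa$ by admissible tests to an imitation $\kappa'$ of level $\tau_g+1$ on $R_g\cup R_{g_1}\cup R_{g_2}$. Then $\mathrm{val}_g(\kappa')=\mathrm{val}_g(\kappa)$, since otherwise $\kappa'\setminus\kappa$ would contain a threat.

We have $\tau_{g_i}\ge\tau_g+1$ for $i=1,2$. So the induction hypothesis applies to the restriction of $\kappa'$ to $R_{g_i}$, and gives $\mathrm{val}_{g_i}(\kappa')\ge g_i(x^+)$. By (3),

$$\mathrm{val}_g(\kappa)=\mathrm{val}_g(\kappa')\ge F\bigl(g_1(x^+),g_2(x^+)\bigr)=g(x^+).$$

Since $\kappa$ minimizes $\mathrm{val}_g$, the same bound holds for every imitation on $R_g$ of level $\tau_g$. This completes the induction.

At the output node $o$, Lemma 13 provides an imitation $\kappa$ on $R_o$ of level $0$. It satisfies $\mathrm{val}_o(\kappa)\ge o(x^+)$, which contradicts (4). □

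The *size* of a definite program is its number of occurrences of atoms. The program *computes* $f_k$ if, once the true input atoms are added as facts, a designated atom belongs to the least model exactly when $f_k$ is true. Auxiliary atoms and recursion are allowed.

**Corollary 15.** *For all sufficiently large $k$:*

1. *Every excitatory feedforward network that computes $f_k$ has size at least $2^{k-1}$, whatever its depth, its real weights and its activation functions.*
2. *Every definite program that computes $f_k$ has size $\Omega(2^{k/2})$.*
3. *If an excitatory recurrent network of size $s$, started from a fixed activation, outputs the truth value of $f_k$ at step $T$ on every input, then $sT\ge2^{k-1}$.*

**Proof:** (1) A neuron with $q$ incoming connections is computed by $q$ nodes that accumulate its weighted sum, the last of which also applies its activation function. Constant neurons are absorbed in the thresholds. At most one input atom is needed per connection. So a network of size $s$ gives a monotone real circuit with at most $2s$ nodes.

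(2) The least model of a program of size $s$ is reached after at most $s$ applications of its immediate consequence operator. Each application takes $O(s)$ AND and OR gates.

(3) Unroll the network for $T$ steps and apply (1). □

*Remark 2.* By Corollary 15(3), the exponential cost that $\mathcal N_r$ saves in connections must be paid in time. Theorem 6 is a statement about the size of a description of the stable state. It does not give a fast algorithm for mean-payoff games.

## 5. Future Work and Conclusion

Three questions remain. First, $\mathcal N_r$ relies on exact arithmetic and on self-connections of weight exactly one. We do not know whether a superpolynomial separation holds for semi-linear neurons subject to rounding. Second, the network is constructed by hand, and we do not claim that backpropagation produces it. Third, our lower bounds do not cover negative weights or programs with negation. Since $f_k$ is in NP, a superpolynomial lower bound for acyclic programs with negation would imply $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

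We have shown that a network in the C-IL²P architecture can be free of inhibition, independent of its initial state and unambiguous in its output, and yet have no polynomial-size explanation by definite rules or by an excitatory feedforward network. For threshold neurons, feedback can always be removed at quadratic cost. Semi-linear neurons were introduced into the architecture to make learning possible, and with them the cost of removing feedback from an excitatory network can be exponential.
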